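# Convexification of the Karush-Kuhn-Tucker condition for continuous quasiconvex programming by 3×3 matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** It has been known since de Finetti and Fenchel that a quasiconvex function need not be an increasing transform of a convex function. We show that the Karush-Kuhn-Tucker condition of a quasiconvex program can nevertheless be made convex, without any differentiability.

Let $f$ be continuous and quasiconvex on an open convex subset of $\mathbb R^n$, and let $X$ be a compact convex subset of its domain. We construct one compact convex set $S$ in a space of dimension $12(n+1)$. For every nonempty closed convex $A\subset X$, the minimizers of $f$ over $A$ and, up to positive factors, their dual certificates are a fixed linear image of the intersection of $S$ with a cone. This cone depends only on $A$ and is defined by linear matrix inequalities of order three. In particular, for continuous essentially quasiconvex data with a bounded feasible set and constraints that each take a negative value, the optimality condition in terms of the Greenberg-Pierskalla subdifferential is equivalent to a convex system with matrix multipliers.

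The result is sharp in two respects. For a certain Lipschitz function of two variables, no finite number of blocks of order at most two gives such a reformulation. For a maximum of two linear fractional functions, the corresponding reformulation in the primal variables alone is impossible for every order.

**Keywords** Quasiconvex programming · optimality condition · Greenberg-Pierskalla subdifferential · convexification · linear matrix inequality

## 1 Introduction

Our subject is the quasiconvex program

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } x\in A=\{y\in\mathbb R^n: g_i(y)\le 0 \ \ \forall i\in I\},$$

whose data need not be differentiable. For essentially quasiconvex data and finitely many constraints satisfying the Slater condition, Suzuki [20] proved that $x_0\in A$ solves $(P)$ exactly when

$$0\in\partial^{GP}f(x_0)+\sum_{i\in I(x_0)}\lambda_i\,\partial^{GP}g_i(x_0)\tag{1}$$

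for some $\lambda_i\ge0$. Here $\partial^{GP}$ is the Greenberg-Pierskalla subdifferential [15] and $I(x_0)$ is the set of active indices. He also identified the weakest constraint qualification for this Karush-Kuhn-Tucker (KKT) condition. Other optimality conditions for nonsmooth quasiconvex programs are given in [3, 17, 21].

Condition (1) looks like the KKT condition of convex programming, but one feature of the latter is missing. If $f$ is convex, then $v\in\partial f(x)\cap(-N_A(x))$ holds exactly when, for some $\alpha\in\mathbb R$,

$$f(x)+f^*(v)\le\alpha\qquad\text{and}\qquad x\in A,\quad \langle v,y\rangle\ge\alpha\ \ \forall y\in A.\tag{2}$$

Thus the optimality condition is the intersection of two convex sets, one determined by $f$ and the other by $A$. For quasiconvex $f$, the first inequality has to be replaced by $f(x)\le\inf\{f(y):\langle v,y\rangle\ge\alpha\}$, which is not a convex condition on $(x,v,\alpha)$.

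Whether quasiconvex programs can be reduced to convex ones is an old question. De Finetti [8] and Fenchel [11] asked when $\varphi\circ f$ is convex for some strictly increasing $\varphi$. This can fail even for smooth $f$; see [2, 6, 16]. Charnes and Cooper [5] convexified linear fractional programs by passing from $x$ to $(\tau,\tau x)$ with a scalar $\tau>0$; see [4] for a recent treatment. In both approaches the objective is transformed once, independently of the feasible set. This independence is what gives the question its content, since for one fixed $A$ the solution set is already convex.

We show that a system of the form (2) exists for every continuous quasiconvex function, as long as the feasible sets stay in a fixed compact convex subset of its open domain. The scalar $\tau$ and the multipliers are replaced by positive semidefinite matrices. The results are as follows.

- Matrices of order three always suffice, in every dimension $n$ (Theorem 3). Theorem 4 gives the resulting convex form of (1).
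- Blocks of order at most two do not suffice, however many are used (Theorem 5).
- The dual variables are needed. For $\max\{x_1,x_2/x_3\}$, no transformation of Charnes-Cooper type reproduces the optimal values, even with matrices of arbitrary order and an arbitrary increasing rescaling (Theorem 6).
- For Lipschitz $f$, solving the convex system to $O(\log^2(1/\varepsilon))$ digits gives an $\varepsilon$-optimal feasible point (Corollary 2).

Several ingredients have precedents. Taking the convex hull of primal-dual pairs follows the convex representation of monotone operators begun by Fitzpatrick [12]. The cone that we attach to $A$ is a homogeneous form of the maximal matrix convex set over $A$ [7], and it plays the role of the localizing matrices in [18]. Rapidly varying scalar weights handle finitely many levels in Afriat's theorem [1]. Our negative results use factorizations in the spirit of [14], and a gap between orders two and three also appears in Fawzi's theorem on the semidefinite cone [10]. De Pascale and Pegon [9] recently proved a quasiconvex analogue of Rockafellar's theorem, which concerns quasiconvex potentials of operators rather than convex reformulations. The main new step here is Lemma 2, which encodes the order of a continuum of levels in $3\times3$ matrices.

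Section 2 fixes notation and defines convex models. Section 3 contains four lemmas, and Section 4 the main theorems. Section 5 treats linear constraints and stability, and describes the limits of the results.

## 2 Preliminaries

Throughout, $\Omega\subset\mathbb R^n$ is open and convex, $f:\Omega\to\mathbb R$ is continuous and quasiconvex, and $X\subset\Omega$ is nonempty, compact and convex. We write $\operatorname{lev}(f,<,t)=\{y\in\Omega:f(y)<t\}$, which is an open convex set, and similarly for $\le$. The function $f$ is *essentially quasiconvex* if, in addition, all its local minimizers are global. Its Greenberg-Pierskalla subdifferential is

$$\partial^{GP}f(x)=\{v\in\mathbb R^n:\langle v,y-x\rangle<0\ \ \forall y\in\operatorname{lev}(f,<,f(x))\}.$$

Convex hulls are denoted by $\operatorname{co}$, normal cones by $N_A(x)$, and all norms are Euclidean.

Put $\hat x=(1,x)\in\mathbb R^{n+1}$. We identify $w\in\mathbb R^{n+1}$ with the affine function $w(y)=\langle w,\hat y\rangle$, whose gradient is $\nabla w=(w_1,\dots,w_n)$. A nonzero affine function that is nonpositive on an open set is negative there. For $A\subset\mathbb R^n$, let $A^+$ be the cone of affine functions that are nonnegative on $A$.

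For a convex set $A\subset\Omega$, we call $(x,w)$ a *KKT pair* of $(f,A)$ if

$$x\in A,\qquad w\in A^+,\qquad w<0\ \text{ on } \operatorname{lev}(f,<,f(x)).$$

Lemma 1 relates this notion to $\partial^{GP}f$.

Let $\mathcal M$ be the space of real symmetric block diagonal matrices with finitely many prescribed block sizes. Its *order* is the largest block size. We write $\mathbb S^3$ for the space of symmetric $3\times3$ matrices, $\langle a,b\rangle=\operatorname{tr}(ab)$, and $a\succeq0$ if $a$ is positive semidefinite. For $Z=(Z_0,\dots,Z_n)\in\mathcal M^{n+1}$, $u\in\mathbb R^{n+1}$ and $c\in\mathcal M$, put

$$Z[u]=\sum_{j=0}^n u_jZ_j,\qquad \operatorname{tr}Z=(\operatorname{tr}Z_0,\dots,\operatorname{tr}Z_n),\qquad u\otimes c=(u_0c,\dots,u_nc).$$

Then $\langle Z,u\otimes c\rangle=\langle Z[u],c\rangle$ and $\operatorname{tr}(Z[u])=\langle\operatorname{tr}Z,u\rangle$. To a nonempty closed convex set $A$ we attach the closed convex cones

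$$P(A)=\{Z: Z[u]\succeq0\ \ \forall u\in A^+\},\qquad Q(A)=\{W: W[\hat y]\succeq0\ \ \forall y\in A\}.$$

They are the matrix versions of the two conditions involving $A$ in (2). Taking traces shows that

$$Z\in P(A),\ \operatorname{tr}Z=\tau\hat x,\ \tau>0\ \Longrightarrow\ x\in A,\qquad\quad W\in Q(A)\ \Longrightarrow\ \operatorname{tr}W\in A^+.\tag{3}$$

**Definition 1** A convex set $S\subset\mathcal M^{n+1}\times\mathcal M^{n+1}$ is a *convex model* of $f$ on $X$ if the following holds for every nonempty closed convex $A\subset X$. The set $S\cap(P(A)\times Q(A))$ is nonempty, and each of its elements $(Z,W)$ satisfies $(\operatorname{tr}Z,\operatorname{tr}W)=(\hat x,w)$ for some KKT pair $(x,w)$ of $(f,A)$. The *order* of the model is the order of $\mathcal M$.

We recall the following known results.

**Theorem 1** [20] *Let $f$ and $g_i$, $i\in I$, be upper semicontinuous essentially quasiconvex functions on $\mathbb R^n$. Suppose that $I$ is finite and that all $g_i$ are negative at a common point. Then a feasible point $x_0$ solves $(P)$ if and only if (1) holds for some $\lambda\in\mathbb R_+^I$.*

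**Theorem 2**

(i) (Farkas lemma, see [13]) *Let $U\subset\mathbb R^{n+1}$ and let $A=\{y:u(y)\ge0\ \forall u\in U\}$ be nonempty. Then $A^+$ is the closed convex cone generated by $U$ and the constant function $1$. If $U$ is finite, no closure is needed.*

(ii) (Minimax theorem, see [19]) *If $C$ and $H$ are nonempty convex subsets of a Euclidean space and $H$ is compact, then $\sup_{z\in C}\min_{\ell\in H}\langle \ell,z\rangle=\min_{\ell\in H}\sup_{z\in C}\langle \ell,z\rangle$.*

(iii) (Multiplier rule) *Let $\psi$ and $\Psi$ be affine maps on a convex set, with values in $\mathbb R$ and in the symmetric operators of a Euclidean space, respectively. Suppose that $\Psi$ is positive definite at some point, and that $\psi\ge0$ wherever $\Psi\succeq0$. Then there is $c\succeq0$ with $\psi\ge\langle c,\Psi\rangle$ everywhere on the set.*

## 3 Important lemmas

The first lemma is the usual separation argument; compare [21].

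**Lemma 1** *Let $A\subset\Omega$ be convex and $x\in A$. Then $x$ minimizes $f$ over $A$ if and only if $(x,w)$ is a KKT pair for some $w$, and $w$ can then be chosen nonzero. If $x$ is not a local minimizer of $f$ on $\Omega$, then $(x,w)$ is a KKT pair if and only if $w=\langle v,\cdot-x\rangle$ with $v\in\partial^{GP}f(x)\cap(-N_A(x))$.*

*Proof* Let $L=\operatorname{lev}(f,<,f(x))$. If $(x,w)$ is a KKT pair, then $A\cap L=\emptyset$, so $x$ is a minimizer. Conversely, let $A\cap L=\emptyset$. If $L$ is empty, take $w=1$. Otherwise separate the open convex set $L$ from $A$.

If $x$ is not a local minimizer, then $x$ lies in the closure of $L$. Every KKT pair $(x,w)$ then has $w(x)=0$, and the last assertion follows from the definitions. □

The next lemma provides a nonnegative kernel on pairs of levels which is much larger on one side of the diagonal than on the other. The ratio can be prescribed separately at every scale.

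**Lemma 2** *Let $q_1,q_2,\ldots\in(0,1/8]$ and $e_j=q_1\cdots q_j$. There are a compact metric space $\Gamma$, a continuous surjection $t:\Gamma\to[0,1]$, and continuous maps $a,b$ from $\Gamma$ to the positive semidefinite matrices of trace one in $\mathbb S^3$, such that $B(\gamma,\gamma')=\langle a(\gamma),b(\gamma')\rangle$ has the following properties.*

(i) *$B(\gamma,\gamma)=0$. If $\gamma\ne\gamma'$ and $t(\gamma)=t(\gamma')$, then $t(\gamma)$ is a dyadic rational.*

(ii) *If $t(\gamma)<t(\gamma')$, there is an integer $j\ge2$ such that*

$$2^{-j}\le t(\gamma')-t(\gamma)\le2^{2-j},\qquad B(\gamma,\gamma')\le4q_jB(\gamma',\gamma),\qquad B(\gamma',\gamma)\ge e_{j-1}^4.$$

*Proof* Let $D$ be the set of dyadic rationals in $(0,1)$. An odd multiple $r$ of $2^{-j}$ is said to have generation $j$, and is given the mass $m(r)=e_j$. The total mass is at most $\sum_j2^{j-1}8^{-j}=1/6$.

Let $\Gamma\subset\mathbb R^3$ consist of the triples $\gamma=(t,\sigma,\rho)$ with $t\in[0,1]$ and

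$$\sigma=\sum_{r\in D_\gamma}m(r),\qquad\rho=\sum_{r\in D_\gamma}m(r)^2,$$

where $D_\gamma$ is either $D\cap[0,t)$ or $D\cap[0,t]$. If $t_k$ increases strictly to $t$, the corresponding sums converge to those over $D\cap[0,t)$. If $t_k$ decreases strictly to $t$, they converge to those over $D\cap[0,t]$. Hence $\Gamma$ is compact. Two of its points have the same first coordinate only if that coordinate is in $D$.

Put $\alpha(\gamma)=(\sigma^2+\rho,-2\sigma,1)$ and $\beta(\gamma)=(1,\sigma,\sigma^2-\rho)$. Then

$$k(\gamma,\gamma'):=\langle\alpha(\gamma),\beta(\gamma')\rangle=(\sigma-\sigma')^2+\rho-\rho'.$$

Let $a(\gamma)$ and $b(\gamma)$ be the orthogonal projections onto the lines spanned by $\alpha(\gamma)$ and $\beta(\gamma)$. Since $0\le\rho\le\sigma^2\le1/36$, we have $1\le\|\alpha(\gamma)\|^2\|\beta(\gamma')\|^2\le2$. Therefore

$$\tfrac12k(\gamma,\gamma')^2\le B(\gamma,\gamma')\le k(\gamma,\gamma')^2,$$

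and (i) follows.

Let $t=t(\gamma)<t'=t(\gamma')$ and $J=D_{\gamma'}\setminus D_\gamma$. Thus $J$ is the intersection of $D$ with an interval whose endpoints are $t$ and $t'$. Between two points of the same generation there is a point of lower generation. So $J$ has exactly one point $r_0$ of least generation $i$. Let $j>i$ be the least generation in $J\setminus\{r_0\}$.

The set $J$ contains two multiples of $2^{-j}$, so $t'-t\ge2^{-j}$. The numbers $r_0\pm2^{1-j}$ are multiples of $2^{1-j}$, so they are not in $J$. Hence $J\subset(r_0-2^{1-j},r_0+2^{1-j})$. It follows that $t'-t\le2^{2-j}$, and that $J$ has at most $2^{l-j+1}$ points of generation $l\ge j$. Consequently

$$\sum_{r\in J\setminus\{r_0\}}m(r)\le\sum_{l\ge j}2^{l-j+1}8^{j-l}e_j\le3e_j\le3q_je_i.$$

We obtain

$$0\le k(\gamma,\gamma')=\Big(\sum_{r\in J}m(r)\Big)^2-\sum_{r\in J}m(r)^2\le\big((1+3q_j)^2-1\big)e_i^2\le8q_je_i^2,$$

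$$k(\gamma',\gamma)=\Big(\sum_{r\in J}m(r)\Big)^2+\sum_{r\in J}m(r)^2\ge2e_i^2.$$

Thus $B(\gamma',\gamma)\ge2e_i^4\ge e_{j-1}^4$, and $B(\gamma,\gamma')\le64q_j^2e_i^4\le8q_je_i^4\le4q_jB(\gamma',\gamma)$. □

No such asymmetry is possible in order two.

**Lemma 3** *Let $\mathcal M$ have order at most two, let $E$ be an uncountable set, and let $\eta>1$. For $s\in E$ let $b_s,c_s\in\mathcal M$ be positive semidefinite. Then there is an uncountable $E'\subset E$ such that*

$$\langle c_s,b_{s'}\rangle\le\eta\,\langle c_{s'},b_s\rangle\qquad\forall s,s'\in E'.$$

*Proof* We may treat the blocks one after another, so assume that there is only one. After passing to an uncountable subset, we are in one of the following cases.

If all $b_s$ vanish, or all $c_s$ vanish, there is nothing to prove.

Suppose that $\langle c_s,b_s\rangle>0$ for all $s$. By continuity, each pair $(c,b)$ with $\langle c,b\rangle>0$ has a neighborhood in which any two pairs satisfy the required inequality. Countably many of these neighborhoods cover all such pairs. One of them contains $(c_s,b_s)$ for uncountably many $s$.

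Finally, suppose that $b_s$ and $c_s$ are nonzero and $\langle c_s,b_s\rangle=0$ for all $s$. Then the block has size two, $b_s=\lambda_su_su_s^{\mathsf T}$ and $c_s=\mu_sv_sv_s^{\mathsf T}$, where $\lambda_s,\mu_s>0$ and $u_s,v_s$ are orthonormal. Hence

$$\langle c_s,b_{s'}\rangle=\mu_s\lambda_{s'}\det(u_s,u_{s'})^2.$$

The last factor is symmetric in $s$ and $s'$. It suffices to take an uncountable set on which $\lfloor\log_\eta(\mu_s/\lambda_s)\rfloor$ is constant. □

The last lemma gives a function for which asymmetry is needed.

**Lemma 4** *There are a Lipschitz quasiconvex function $f:\mathbb R^2\to\mathbb R$ without local minimizers, an uncountable compact set $E\subset\mathbb R$, and points $x_s$ and nonconstant affine functions $w_s$ depending continuously on $s\in E$, with the following properties.*

(i) *$\|x_s\|<1/2$, $f(x_s)=s$, $w_s(x_s)=0$, and $w_s\le0$ on $\operatorname{lev}(f,\le,s)$.*

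(ii) *If $s<s'$, then $w_s(x_{s'})\ge\frac{10}3(s'-s)$ and $w_{s'}(x_s)\ge-\frac83(s'-s)$.*

*Proof* Let $E$ be the set of numbers $s=\sum_{k\ge1}d_k16^{-k}$ with $d_k\in\{0,1\}$, and put $\xi_s=\sum_{k\ge1}d_k4^{-k}$. If the digits of $s$ and $s'$ first differ at place $k$, then $16^k|s-s'|\in[14/15,16/15]$ and $4^k|\xi_s-\xi_{s'}|\in[2/3,4/3]$. Hence

$$\tfrac13|s-s'|\le(\xi_s-\xi_{s'})^2\le2|s-s'|.\tag{4}$$

For $z,t\in\mathbb R$ define

$$h(z,t)=3t+\min_{s\in E}\{2\xi_sz-\xi_s^2+2|t-s|\}.$$

This function is concave and Lipschitz in $z$, uniformly in $t$, and its difference quotients in $t$ lie in $[1,5]$. So the equation $y_2=h(y_1,f(y))$ defines a Lipschitz function $f$ on $\mathbb R^2$. It is strictly increasing in $y_2$ and therefore has no local minimizer. Its sublevel sets $\{y:y_2\le h(y_1,t)\}$ are convex.

Put

$$x_s=(\xi_s,\ 3s+\xi_s^2),\qquad w_s(y)=y_2-3s-2\xi_sy_1+\xi_s^2.$$

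Since $\xi_s\le1/3$ and $s\le1/15$, we have $\|x_s\|<1/2$. By the upper bound in (4),

$$h(\xi_s,s)=3s+\xi_s^2+\min_{s'\in E}\{2|s-s'|-(\xi_s-\xi_{s'})^2\}=3s+\xi_s^2,$$

so $f(x_s)=s$. If $f(y)\le s$, then $y_2\le h(y_1,s)\le3s+2\xi_sy_1-\xi_s^2$, that is, $w_s(y)\le0$. Finally, $w_s(x_{s'})=3(s'-s)+(\xi_{s'}-\xi_s)^2$ for all $s,s'\in E$. This gives $w_s(x_s)=0$ and, by the lower bound in (4), property (ii). □

## 4 Main results

We begin with the existence of convex models.

**Theorem 3** *Let $f$ be a continuous quasiconvex function on an open convex set $\Omega\subset\mathbb R^n$, and let $X\subset\Omega$ be nonempty, compact and convex. Then $f$ has a compact convex model $S\subset(\mathbb S^3)^{n+1}\times(\mathbb S^3)^{n+1}$ on $X$ with the following additional property.*

$(*)$ *If $x\in X$ and $w<0$ on $\operatorname{lev}(f,<,f(x))$, then $(\hat x\otimes b,\,w\otimes a)\in S$ for some nonzero $a,b\succeq0$ with $\operatorname{tr}b=1$.*

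*Consequently, for every nonempty closed convex $A\subset X$,*

$$\operatorname*{argmin}_Af=\{x:\ \hat x=\operatorname{tr}Z\ \text{ for some }(Z,W)\in S\cap(P(A)\times Q(A))\},$$

*and every KKT pair $(x,w)$ of $(f,A)$ is obtained from this intersection by taking traces, up to a positive factor in $w$.*

*Proof* *Step 1: construction.* The set of values of $f$ at its local minimizers is countable, because each such value is the minimum of $f$ over a ball with rational center and radius. Replacing $f$ by $c_1f+c_2$ with $c_1>0$ does not change the assertion. We choose $c_1$ so that the oscillation on $X$ is at most $1/2$, and then choose $c_2$ outside a countable set. So we may assume that $f(X)\subset[0,1]$ and that no local minimum value of $f$ is a dyadic rational.

Let $R=\max_{x\in X}\|x\|$ and $\kappa=R+2$. By uniform continuity near $X$, there are $\delta_j\in(0,1]$ such that

$$x\in X,\ \|y-x\|\le\delta_j\quad\Longrightarrow\quad y\in\Omega,\ \ f(y)<f(x)+2^{-j}.\tag{5}$$

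Apply Lemma 2 with $q_j=\delta_j/(8\kappa^2)$. Let $G$ be the set of triples $p=(\gamma,x,w)\in\Gamma\times X\times\mathbb R^{n+1}$ such that

$$f(x)\le t(\gamma),\qquad\|w\|=1,\qquad w<0\ \text{ on }\operatorname{lev}(f,<,t(\gamma)).$$

We call $t(\gamma)$ the level of $p$. For a limit of such triples, $w$ is nonzero and nonpositive on the open set $\operatorname{lev}(f,<,t(\gamma))$, hence negative there. So $G$ is compact. Define

$$Z_p=\hat x\otimes b(\gamma),\qquad W_p=w\otimes a(\gamma),\qquad S=\operatorname{co}\{(Z_p,W_p):p\in G\}.$$

The set $S$ is compact and convex.

To verify $(*)$, choose $\gamma$ with $t(\gamma)=f(x)$. If $w\ne0$, use the triple $(\gamma,x,w/\|w\|)$. If $w=0$, then $\operatorname{lev}(f,<,f(x))$ is empty, so $(\gamma,x,\pm u)\in G$ for any unit vector $u$. The midpoint of the two corresponding elements of $S$ is $(\hat x\otimes b(\gamma),0)$.

*Step 2: the basic inequality.* For $p=(\gamma,x,w)$ and $p'=(\gamma',x',w')$ in $G$, with levels $t$ and $t'$, put

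$$\Delta(p,p')=\langle W_p,Z_{p'}\rangle+\langle W_{p'},Z_p\rangle=B(\gamma,\gamma')\,w(x')+B(\gamma',\gamma)\,w'(x).$$

We claim that, for every integer $m\ge1$,

$$\Delta(p,p')\le0\ \text{ always},\qquad\Delta(p,p')\le-e_{m+1}^4\ \text{ if }|t-t'|>2^{-m}.\tag{6}$$

Suppose first that $t=t'$. If $\gamma=\gamma'$, then $\Delta(p,p')=0$. Otherwise $t$ is dyadic, so it is not a local minimum value. Then $x$ and $x'$ lie in the closure of $\operatorname{lev}(f,<,t)$. Hence $w(x')\le0$ and $w'(x)\le0$, and so $\Delta(p,p')\le0$.

By symmetry, it remains to consider $t<t'$. Take $j$ from Lemma 2(ii). By (5), $w'$ is negative on the closed ball with center $x$ and radius $\delta_j$. Hence $\delta_j\|\nabla w'\|\le|w'(x)|$, and

$$1\le|w'_0|+\|\nabla w'\|\le|w'(x)|+(R+1)\|\nabla w'\|\le\kappa\,|w'(x)|/\delta_j.$$

Thus $w'(x)\le-\delta_j/\kappa=-8\kappa q_j$. Also $w(x')\le\|\hat x'\|\le\kappa$. Lemma 2(ii) now gives

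$$\Delta(p,p')\le(4\kappa q_j-8\kappa q_j)\,B(\gamma',\gamma)\le-q_je_{j-1}^4\le-e_j^4.$$

If $t'-t>2^{-m}$, then $j\le m+1$. This proves (6).

*Step 3: $S$ is a model.* Let $A\subset X$ be nonempty, closed and convex, and let $t^*=\min_Af$. By Lemma 1 there is a KKT pair $(x^*,w^*)$ with $\|w^*\|=1$. Choose $\gamma^*$ with $t(\gamma^*)=t^*$. Then $p^*=(\gamma^*,x^*,w^*)\in G$, and $(Z_{p^*},W_{p^*})\in S\cap(P(A)\times Q(A))$.

Let $(Z,W)$ be any element of this intersection. Write it as a convex combination $\sum_i\theta_i(Z_{p_i},W_{p_i})$ with $\theta_i>0$ and $p_i=(\gamma_i,x_i,w^i)\in G$. Then

$$0\le\langle Z[w^*],a(\gamma^*)\rangle+\langle W[\hat x^*],b(\gamma^*)\rangle=\sum_i\theta_i\,\Delta(p^*,p_i).\tag{7}$$

By (6), every $p_i$ has level $t^*$.

We have $\operatorname{tr}Z=\hat x$ with $x=\sum_i\theta_ix_i$, and $w:=\operatorname{tr}W=\sum_i\theta_iw^i$. By (3), $x\in A$ and $w\in A^+$. Quasiconvexity gives $f(x)\le t^*$, so $f(x)=t^*$. Each $w^i$ is negative on $\operatorname{lev}(f,<,t^*)$, and hence so is $w$. Thus $(x,w)$ is a KKT pair, and $S$ is a model.

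Finally, if $(x,w)$ is a KKT pair of $(f,A)$, then the element given by $(*)$ lies in $P(A)\times Q(A)$. Together with Lemma 1, this proves the last assertions. □

We now obtain the convex form of condition (1). The index set is arbitrary, and the equivalence does not require the Slater condition.

**Theorem 4** *Let $f$ and $g_i$, $i\in I$, be real-valued continuous essentially quasiconvex functions on $\mathbb R^n$, and suppose that each $g_i$ takes a negative value. Put $C_i=\operatorname{lev}(g_i,\le,0)$, and suppose that $A=\bigcap_iC_i$ is nonempty and contained in $X$. Let $S$ be the model of Theorem 3. For $x_0\in\mathbb R^n$ the following are equivalent.*

(i) *$x_0\in A$, and (1) holds for some $\lambda_i\ge0$, only finitely many of which are nonzero.*

(ii) *$\hat x_0=\operatorname{tr}Z$ for some solution $(Z,(W^i)_{i\in I})$, with only finitely many $W^i$ nonzero, of the convex system*

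$$\Big(Z,\sum_{i\in I}W^i\Big)\in S,\qquad Z\in P(C_i),\quad W^i\in Q(C_i)\qquad(i\in I).$$

*If the assumptions of Theorem 1 also hold, both statements are equivalent to the optimality of $x_0$.*

*Proof* Assume (i), say $v+\sum_i\lambda_iv_i=0$ with $v\in\partial^{GP}f(x_0)$ and $v_i\in\partial^{GP}g_i(x_0)$, where the sum runs over finitely many active indices. Put $w^i=-\lambda_i\langle v_i,\cdot-x_0\rangle$ for these indices, and $w^i=0$ for the others.

Since $g_i$ is essentially quasiconvex and takes a negative value, $C_i$ is the closure of $\operatorname{lev}(g_i,<,0)$. Hence $w^i\in C_i^+$. The function $w=\sum_iw^i=\langle v,\cdot-x_0\rangle$ is negative on $\operatorname{lev}(f,<,f(x_0))$. With $a,b$ from $(*)$, the choice $Z=\hat x_0\otimes b$, $W^i=w^i\otimes a$ solves the system.

Assume (ii). By Theorem 2(i), $Z\in P(A)$, and clearly $\sum_iW^i\in Q(A)$. Put $w^i=\operatorname{tr}W^i\in C_i^+$ and $w=\sum_iw^i$. Since $S$ is a model, $(x_0,w)$ is a KKT pair.

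If $x_0$ minimizes $f$ over $\mathbb R^n$, then (1) holds with $\lambda=0$. Otherwise $x_0$ is not a local minimizer, and Lemma 1 gives $w(x_0)=0$ and $\nabla w\in\partial^{GP}f(x_0)$. Then $w^i(x_0)=0$ for every $i$. If $w^i\ne0$, it is positive on the open set $\operatorname{lev}(g_i,<,0)$. Hence $g_i(x_0)=0$ and $-\nabla w^i\in\partial^{GP}g_i(x_0)$. The identity $\nabla w+\sum_i(-\nabla w^i)=0$ gives (1). □

Next we show that the order three cannot be lowered. The number of blocks is not restricted, and the model is not required to be closed.

**Theorem 5** *The Lipschitz essentially quasiconvex function of Lemma 4 has no convex model of order at most two on the closed unit disc $X$.*

*Proof* Suppose that $S$ is such a model. For $s\in E$, let $A_s\subset X$ be the closed disc of radius $1/4$ that lies in $\{w_s\ge0\}$ and touches the line $\{w_s=0\}$ at $x_s$. We use two elementary facts:

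- every $y\in A_s\setminus\{x_s\}$ has $w_s(y)>0$;
- every $u\in A_s^+$ with $u(x_s)=0$ is a nonnegative multiple of $w_s$.

*Step 1: product elements of $S$.* By Lemma 4(i), $x_s$ is the only minimizer of $f$ over $A_s$. By Lemma 1, the KKT pairs of $(f,A_s)$ are the pairs $(x_s,\lambda w_s)$ with $\lambda>0$.

Take $(Z,W)\in S\cap(P(A_s)\times Q(A_s))$. For $c\in\mathcal M$ with $0\preceq c\preceq \mathrm{Id}$, put $z(c)=(\langle Z_j,c\rangle)_{j=0}^2$. Then $\langle u,z(c)\rangle\ge0$ for all $u\in A_s^+$. So $z(c)$ belongs to the closed convex cone generated by $\{\hat y:y\in A_s\}$. The vector $z(c)+z(\mathrm{Id}-c)=\hat x_s$ spans an extreme ray of this cone, and therefore $z(c)$ is a nonnegative multiple of $\hat x_s$. These matrices $c$ span $\mathcal M$, so $Z=\hat x_s\otimes b_s$ with $b_s\succeq0$.

The same argument applies to $W$, because $w_s$ spans an extreme ray of $A_s^+$. Thus there are nonzero $a_s,b_s\succeq0$ with

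$$(\hat x_s\otimes b_s,\ w_s\otimes a_s)\in S\qquad(s\in E).$$

*Step 2: ranges.* We pass to an uncountable set $E_1\subset E$ such that, for each block of $b_s$ and each block of $a_s$, the range is either independent of $s\in E_1$, or is a line that is different for different $s\in E_1$. This can be done one block at a time. If some range occurs uncountably often, we keep the indices where it occurs. Otherwise uncountably many lines occur, and we keep one index for each.

The range $V_b$ of $b_s+b_{s'}$ is now the same for all distinct $s,s'\in E_1$. Let $\mathcal M_b$ be the space of matrices in $\mathcal M$ whose range lies in $V_b$. It is a full space of symmetric block diagonal operators on $V_b$, and it contains $b_s$ for all $s\in E_1$. Define $V_a$ and $\mathcal M_a$ in the same way. Let $S_1\subset S$ be the convex hull of the elements of Step 1 with $s\in E_1$.

*Step 3: separation.* Fix $s\in E_1$. Let $H$ be the compact set consisting of the linear functionals

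$$(Z,W)\mapsto\langle Z[u],c\rangle\qquad\text{and}\qquad(Z,W)\mapsto\langle W[\hat y],d\rangle,$$

where $u\in A_s^+$, $\|u\|=1$, $y\in A_s$, and $c\in\mathcal M_b$, $d\in\mathcal M_a$ are positive semidefinite with trace one.

No point of $S_1$ makes all these functionals positive. Indeed, such a point would lie in $P(A_s)\times Q(A_s)$ and satisfy $\operatorname{tr}(Z[w_s])>0$, whereas the model property gives $\operatorname{tr}(Z[w_s])=w_s(x_s)=0$. By Theorem 2(ii), some element of $\operatorname{co}H$ is nonpositive on $S_1$. So there is a finite, nonempty sum with positive coefficients such that

$$\sum_k\theta_k\,u_k(x_{s'})\langle c^k,b_{s'}\rangle+\sum_l\theta'_l\,w_{s'}(y_l)\langle d^l,a_{s'}\rangle\le0\qquad\forall s'\in E_1.$$

Each $u_k$ is a positive multiple of $w_s$, or else $u_k(x_s)>0$ and then $u_k(x_{s'})\ge w_s(x_{s'})$ for $s'$ near $s$. Each $y_l$ equals $x_s$, or else $w_s(y_l)>0$ and then $w_{s'}(y_l)\ge w_{s'}(x_s)$ for $s'$ near $s$. All the matrix inner products are nonnegative. Hence there are $r_s>0$ and positive semidefinite $c_s\in\mathcal M_b$, $d_s\in\mathcal M_a$, not both zero, such that

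$$w_s(x_{s'})\,T(s,s')+w_{s'}(x_s)\,U(s,s')\le0\qquad(s'\in E_1,\ |s'-s|<r_s),\tag{8}$$

where $T(s,s')=\langle c_s,b_{s'}\rangle$ and $U(s,s')=\langle d_s,a_{s'}\rangle$.

*Step 4: contradiction.* First choose an uncountable subset of $E_1$ on which $r_s$ has a positive lower bound, and whose diameter is smaller than that bound. Then apply Lemma 3 twice. We obtain an uncountable set $E_2$ on which (8) holds for all pairs, and

$$T(s,s')\le\tfrac98T(s',s),\qquad U(s,s')\le\tfrac98U(s',s)\qquad(s,s'\in E_2).$$

Let $s<s'$ in $E_2$. By Lemma 4(ii), inequality (8) for $(s,s')$ and for $(s',s)$ gives

$$T(s,s')\le\tfrac45U(s,s'),\qquad U(s',s)\le\tfrac45T(s',s).$$

Therefore

$$T(s,s')\le\tfrac45U(s,s')\le\tfrac9{10}U(s',s)\le\tfrac{18}{25}T(s',s)\le\tfrac{81}{100}T(s,s').$$

So $T$ and $U$ vanish at all pairs of distinct points of $E_2$.

For distinct $s,s',s''\in E_2$ we get $\langle c_s,b_{s'}+b_{s''}\rangle=0$. Since $b_{s'}+b_{s''}$ is positive definite on $V_b$, this forces $c_s=0$. In the same way $d_s=0$, a contradiction. □

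Finally, we consider reformulations without the dual variable $W$, that is, identities of the form

$$\min\{F(Z):Z\in P(A)\}=\varphi\big(\min_Af\big)\quad\text{for all nonempty closed convex }A\subset X,\tag{9}$$

where $F:\mathcal M^{n+1}\to\mathbb R\cup\{+\infty\}$ is convex, $\varphi:\mathbb R\to\mathbb R$ is strictly increasing, and the minimum is attained. For $\mathcal M=\mathbb R$ we have $P(A)=\{\tau\hat x:\tau\ge0,\ x\in A\}$. So (9) includes both the rescalings of de Finetti and Fenchel and the Charnes-Cooper transformation.

**Theorem 6** *Let $f(x)=\max\{x_1,x_2/x_3\}$ on $\Omega=\{x\in\mathbb R^3:x_3>0\}$, and let $X=[0,1]\times[0,2]\times[1,2]$. Then (9) holds for no choice of $\mathcal M$, $F$ and $\varphi$.*

*Proof* Suppose that (9) holds. Fix $N>\dim\mathcal M$ and distinct $\xi_1,\dots,\xi_N\in[1,2]$. For $t\in(0,1)$ and $1\le i,k\le N$, put

$$x^i(t)=(t,t\xi_i,\xi_i),\qquad w_{k,t}(y)=k(y_1-t)+y_2-ty_3.$$

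Then $f(x^i(t))=t$, the function $w_{k,t}$ is negative on $\operatorname{lev}(f,<,t)$, and $w_{k,t}(x^i(s))=(s-t)(k+\xi_i)$. For a single point, $P(\{x\})=\{\hat x\otimes b:b\succeq0\}$. So (9) provides matrices $b_i(t)\succeq0$ with $F(\hat x^i(t)\otimes b_i(t))=\varphi(t)$.

For a nonempty open interval $J\subset(0,1)$, let $V(J)$ be the span of the ranges of all $b_i(s)$ with $s\in J$. Choose $J$ so that $V=V(J)$ has least dimension. Every open subinterval then gives the same space. Let $J_1$ and $J_3$ be the first and last open thirds of $J$. Choose finitely many pairs $(i,s)$ with $s\in J_3$ such that the sum of the corresponding matrices $b_i(s)$ is positive definite on $V$.

Fix $t\in J_1$ and $k$, and let $A=X\cap\{w_{k,t}\ge0\}$, so that $\min_Af=t$. Consider a finite convex combination

$$Z=\sum\theta_{i,s}\,\hat x^i(s)\otimes b_i(s),\qquad s\in J.$$

If $Z[w_{k,t}]\succeq0$, then $Z\in P(A)$ by Theorem 2(i). In that case $\varphi(t)\le F(Z)\le\sum\theta_{i,s}\varphi(s)$. Equal weights on the chosen pairs make $Z[w_{k,t}]$ positive definite on $V$. We apply Theorem 2(iii) on the convex set of weights $\theta$, and obtain $c_k(t)\succeq0$ with range in $V$ such that

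$$\varphi(s)-\varphi(t)\ge(s-t)(k+\xi_i)\,\langle c_k(t),b_i(s)\rangle\qquad(s\in J,\ 1\le i\le N).\tag{10}$$

Summing (10) over the chosen pairs shows that $c_k(t)$ is bounded for $t\in J_1$. Hence, again by (10), there is a constant $M$ with

$$\varphi(t)-\varphi(s)\le M\|b_1(s)\|(t-s)\qquad(s<t\ \text{ in }J_1).$$

By Baire's theorem, for some integer $m$ the set $\{s:\|b_1(s)\|\le m\}$ is dense in a subinterval of $J_1$. Since $\varphi$ is increasing, it is Lipschitz on that subinterval. Since it is strictly increasing, $\varphi'(t)$ exists and is positive for uncountably many $t\in J_1$.

Write $b=(b_1,\dots,b_N)$. For all but countably many $t$, the value $b(t)$ is a limit of values $b(s)$ along a sequence $s\uparrow t$, and also along a sequence $s\downarrow t$. Indeed, if this fails on the left, then $t$ is the least element of $b^{-1}(O)\cap(r,1)$ for some rational $r$ and some ball $O$ with rational center and radius. The right side is symmetric.

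Choose such a $t\in J_1$ with $\varphi'(t)>0$. Divide (10) by $s-t$ and pass to the limit along both sequences. This gives

$$\langle c_k(t),b_i(t)\rangle=\frac{\varphi'(t)}{k+\xi_i}\qquad(1\le i,k\le N).$$

The matrix on the left has rank at most $\dim\mathcal M<N$. The matrix on the right is a nonzero multiple of a Cauchy matrix and is nonsingular. This is a contradiction. □

## 5 Discussion

For linear constraints, Theorem 3 yields a convex program with a smooth objective and finitely many matrix inequalities of order three.

**Corollary 1** *Let $f$, $X$ and $S$ be as in Theorem 3. Let $A=\{y:u_i(y)\ge0,\ i=1,\dots,m\}\subset X$ be nonempty, where the $u_i$ are affine, and put $u_0=1$. Then $x$ minimizes $f$ over $A$ if and only if $\hat x=\operatorname{tr}Z$ for some solution $(Z,\Lambda_0,\dots,\Lambda_m)$ of the convex program*

$$\text{minimize }\ \operatorname{dist}\Big(\big(Z,\textstyle\sum_{i=0}^mu_i\otimes\Lambda_i\big),\,S\Big)^2\quad\text{subject to }\ Z[u_i]\succeq0,\ \ \Lambda_i\succeq0\quad(i=0,\dots,m).$$

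*Proof* By Theorem 2(i), $A^+$ consists of the nonnegative combinations of $u_0,\dots,u_m$. If $(x,\sum_i\lambda_iu_i)$ is a KKT pair with $\lambda_i\ge0$, then $(*)$ gives the feasible point $Z=\hat x\otimes b$, $\Lambda_i=\lambda_ia$, which has value zero. So the optimal value is zero, and every minimizer of $f$ over $A$ arises from a solution. Conversely, every solution gives a point of $S\cap(P(A)\times Q(A))$. □

The masses in Lemma 2 decrease quickly, so one may ask how accurately the convex system has to be solved. For Lipschitz functions, the number of digits is at most squared.

**Corollary 2** *Let $f$ be quasiconvex and $L$-Lipschitz on $\Omega$, where $L>0$. Suppose that $\Omega$ contains the closed $r$-neighborhood of $X$, where $0<r\le1$, and let $R=\max_{x\in X}\|x\|$. There are a model $S$ as in Theorem 3 and a constant $c$, depending only on $L$, $r$ and $R$, with the following property. Let $A\subset X$ be nonempty, closed and convex, let $0<\varepsilon\le1/2$, and suppose that*

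$$(Z,W)\in P(A)\times Q(A),\qquad\operatorname{dist}((Z,W),S)\le\exp\big(-c\log^2(1/\varepsilon)\big).$$

*Then $\operatorname{tr}Z=\tau\hat x$ with $\tau>0$, $x\in A$ and $f(x)\le\min_Af+\varepsilon$.*

*Proof* In Step 1 of the proof of Theorem 3, take $c_1=1/(4L(R+1))$. The normalized function, again denoted by $f$, is $\frac14$-Lipschitz. So we may take $\delta_j=r2^{-j}$, and then

$$e_m=\Big(\frac r{8\kappa^2}\Big)^m2^{-m(m+1)/2}.$$

Let $m\ge1$, and suppose that $\eta=\operatorname{dist}((Z,W),S)\le2^{-m}e_{m+1}^4/\kappa$. Let $\sum_i\theta_i(Z_{p_i},W_{p_i})$ be the nearest point of $S$. The linear functional of $(Z,W)$ in (7) has norm at most $\kappa$ and is nonnegative on $P(A)\times Q(A)$. Hence $\sum_i\theta_i\Delta(p^*,p_i)\ge-\kappa\eta$.

By (6), the triples $p_i$ with level above $t^*+2^{-m}$ have total weight at most $2^{-m}$. By quasiconvexity, $x'=\sum_i\theta_ix_i$ is therefore within distance $2R\,2^{-m}$ of a point of $X$ at which $f\le t^*+2^{-m}$.

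Moreover, $\|\operatorname{tr}Z-\hat x'\|\le2\eta<1$. So $\operatorname{tr}Z=\tau\hat x$ with $|\tau-1|\le2\eta$, and $x\in A$ by (3). We have

$$\|x-x'\|\le\|\tau x-x'\|+|1-\tau|R\le2\kappa\eta\le2\cdot2^{-m}.$$

It follows that $f(x)\le t^*+2\kappa\,2^{-m}$. Take the least $m\ge1$ with $2\kappa\,2^{-m}\le c_1\varepsilon$. Then $m=O(\log(1/\varepsilon))$ and $\log(1/e_{m+1})=O(m^2)$, with constants depending only on $L$, $r$ and $R$. □

**Remark 1** Since $\langle Z_p,W_p\rangle=0$, inequality (6) says that

$$\langle Z_p-Z_{p'},\,W_p-W_{p'}\rangle\ge0,$$

with strict inequality for different levels. So on $X$, the homogenized Greenberg-Pierskalla subdifferential of any continuous quasiconvex function becomes a monotone operator once points and normalized subgradients are multiplied by suitable $3\times3$ matrices. These matrices depend only on the function value.

**Remark 2** Theorem 1 allows upper semicontinuous functions, whereas Theorem 3 uses continuity and the compactness of $X$ through (5). We do not know whether every upper semicontinuous essentially quasiconvex function has a convex model. The results are also structural rather than algorithmic. The set $S$ is built from all sublevel sets of $f$, and we do not claim that projecting onto it is cheaper than solving $(P)$ by bisection.

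We close with two examples that mark the range of the results.

**Example 1** Let $f$ be convex on $\mathbb R^n$. By (2), the set

$$S=\{(\hat x,(-\alpha,v)):f(x)+f^*(v)\le\alpha\}$$

is a convex model of order one. KKT pairs do not change under strictly increasing transformations of $f$. Hence every function that is convexifiable in the sense of de Finetti and Fenchel has a model of order one.

**Example 2** Let $f=\max_{1\le k\le l}h_k/d_k$, where each $h_k$ is convex and nonnegative and each $d_k$ is concave and positive on $\Omega$. This is the objective of generalized fractional programming. It is continuous and quasiconvex, so on each compact convex $X\subset\Omega$ it has a convex model in $12(n+1)$ variables, whatever the number $l$ of ratios. By contrast, Theorem 6 shows that a primal reformulation (9) can fail to exist already for a maximum of two linear ratios.
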